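# Limits of Lehmann-Unbiased Missing-Mass Estimation: Sharp Bounds and Vanishing Sums of Roots of Unity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the probabilities of unseen symbols from $N$ independent samples over a known alphabet of size $M$. For this problem, Cohen, Routtenberg, and Tong introduced the missing-mass mean-squared error (mmMSE), the associated Lehmann unbiasedness, and a constrained Cramér-Rao-type bound (mmCCRB). We show that the extent to which this unbiasedness can be achieved is decided by arithmetic. For $M\ge4$, an estimator that is unbiased at infinitely many probability mass functions (pmfs) exists if and only if $M$ is a sum of prime divisors of $N+1$. The same criterion holds for estimators whose output must be a pmf, except possibly for finitely many pairs $(M,N)$. No estimator is unbiased on a set of dimension two. We then find, in closed form, the least mmMSE of real-valued estimators that are unbiased to first order at a given pmf. For a fixed pmf whose largest probability exceeds its second smallest, this value exceeds the unbiased mmCCRB by a factor exponential in $N$. Finally, as $M,N\to\infty$, the constrained maximum likelihood estimator asymptotically minimizes the worst-case difference between the biases of two symbols.

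## I. Introduction

How close to unbiased can one be about symbols that the sample does not contain? The total probability of these symbols, the missing mass, has been studied since the work of Good [2] and Robbins [3]. Cohen, Routtenberg, and Tong [1] treated their individual probabilities as deterministic parameters. They showed that unbiasedness in the sense of Lehmann [4] then requires all symbols to have the same missing-mass bias, and they derived the missing-mass constrained Cramér-Rao bound (mmCCRB).

It is noted in [1] that unbiasedness over the entire simplex is out of reach without extra draws or data splitting. Three weaker goals remain: unbiasedness on a smaller family of probability mass functions (pmfs), local unbiasedness, and approximate unbiasedness. This paper establishes the limits of each.

### A. Summary of results

Our main result concerns the set of pmfs at which a given estimator is unbiased. This set has dimension at most one. It has at most $(N+1)^{M-1}$ points unless $M$ is a sum of prime divisors of $N+1$ (Theorem 1). Conversely, if $M\ge4$ is such a sum, an explicit recursive estimator is unbiased on a whole segment or ellipse. For all but finitely many of these pairs $(M,N)$, this can be achieved by an estimator whose output is a pmf (Theorem 2). For instance, with 15 symbols, unbiasedness on a continuum of pmfs is possible from 99 samples and impossible from 100.

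Next, we show that first-order unbiasedness at a pmf forces a specific negative bias, and we compute the least missing-mass mean-squared error (mmMSE) that it allows (Theorem 3). This bound is attained by a real-valued estimator for every $M$, $N$, and pmf. We also find the exact exponential rate of its ratio to the unbiased mmCCRB (Corollary 2).

Lastly, we measure approximate unbiasedness by the worst-case difference between the biases of two symbols. In this measure, no estimator improves on the constrained maximum likelihood (CML) estimator by more than a fraction that is exponentially small in $\min\{M,N\}$ (Theorem 4).

### B. Related works

Most work on the bias concerns the total missing mass. Robbins [3] removed the bias with one extra draw, and Juang and Lo [5] analyzed the bias of the Good-Turing estimator. Lee and Böhme [6] gave an estimator whose bias has magnitude $\sum_m\theta_m^{N+1}$. The same terms of degree $N+1$, taken one symbol at a time, drive our Theorem 1. The minimax mean-squared error of the total missing mass was bounded in [7], [8], and its leading constant was determined by Yi and You [9]. These results do not address the per-symbol bias of [1].

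Lehmann unbiasedness under parametric constraints is developed in [10]. Conditional Cramér-Rao bounds for selected parameters are due to Routtenberg and Tong [11], and the inequality in our Lemma 3 follows their approach. Non-existence results for risk-unbiased estimation after selection appear in [12]. Hoeffding [13] studied when an unbiased multinomial estimator can respect the range of its target. We know of no earlier characterization of the kind given here, and of no earlier link between unbiasedness and vanishing sums of roots of unity.

The number-theoretic input is a theorem of Lam and Leung [14]. Chebyshev polynomials were used to control the bias caused by unseen symbols by Wu and Yang [15]. Appendix C uses the classical device of Riesz products [16].

### C. Organization and notation

Section II sets up the model. Section III characterizes the existence of unbiased estimators, and Section IV gives the lower bounds. Section V works out the two examples of [1], and Section VI concludes.

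Vectors and matrices are in boldface. We write $\mathbf e_m$ for the $m$th unit vector, $\mathbf 1$ for the all-ones vector, $\mathbb 1_{\mathcal A}$ for the indicator of $\mathcal A$, and $i=\sqrt{-1}$. Gradients are taken along the simplex, so they are defined up to adding a multiple of $\mathbf 1$.

## II. Missing-Mass Bias in the Non-Bayesian Model

Subsections II-A and II-B recall the framework of [1]. Subsection II-C records the properties of the bias on which all our proofs rest.

### A. Model and mmMSE risk

Let $M\ge2$ and $N\ge1$. Let $\Omega$ be the set of strictly positive pmfs on $\{1,\dots,M\}$, and let $\bar\Omega$ be its closure. The observation $\mathbf x=(x_1,\dots,x_N)$ consists of independent draws from $\boldsymbol\theta$. The event that symbol $m$ is unseen is denoted by $\mathcal A_m$, and its probability is $\nu_m=(1-\theta_m)^N$.

An *estimator* is any map $\hat{\boldsymbol\theta}$ from observations to $\mathbb R^M$. It is *feasible* if its values lie in $\bar\Omega$. Its mmMSE and its missing-mass biases are

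$$R(\hat{\boldsymbol\theta},\boldsymbol\theta)=\sum_{m=1}^M \mathrm E_{\boldsymbol\theta}\big[(\hat\theta_m-\theta_m)^2\mathbb 1_{\mathcal A_m}\big],\qquad b_m(\boldsymbol\theta)=\mathrm E_{\boldsymbol\theta}\big[(\hat\theta_m-\theta_m)\mathbb 1_{\mathcal A_m}\big].$$

Both depend on $\hat\theta_m$ only through its values on $\mathcal A_m$, so we specify only those values. If the values given to the unseen symbols are nonnegative and sum to at most one, then assigning the remainder to a seen symbol yields a feasible estimator. Randomized estimators need no separate treatment, since averaging out the randomization preserves the bias and does not increase the mmMSE.

### B. Lehmann unbiasedness and the mmCCRB

By [1, Lemma 1], Lehmann's condition for this risk takes the following form.

**Definition 1.** An estimator is *unbiased at* $\boldsymbol\theta\in\Omega$ if $b_1(\boldsymbol\theta)=\dots=b_M(\boldsymbol\theta)$. The set of such $\boldsymbol\theta$ is denoted by $\mathcal Z(\hat{\boldsymbol\theta})$.

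**Definition 2.** An estimator is *first-order unbiased at* $\boldsymbol\theta\in\Omega$ if it is unbiased there and the gradients of $b_1,\dots,b_M$ coincide there.

Definition 2 is weaker than the local unbiasedness of [1, Definition 3], which requires these gradients to vanish.

For estimators with identically zero bias, the mmCCRB [1, Corollary 2] is

$$B^{\rm mm}(\boldsymbol\theta)=\frac1N\sum_{m=1}^M\nu_m^2\big[\mathbf U(\mathbf U^T\mathbf D\mathbf U)^{-1}\mathbf U^T\big]_{m,m}.\tag{1}$$

Here the columns of $\mathbf U$ are an orthonormal basis of $\mathbf 1^\perp$, and $\mathbf D$ is diagonal with

$$\mathbf D_{m,m}=-\frac{\nu_m}{(1-\theta_m)^2}+\frac1{\theta_m}\sum_{l\ne m}\frac{\nu_l}{1-\theta_l}.$$

### C. Structure of the bias

Let $w_m=(1-\theta_m)^{N+1}$.

**Lemma 1.** For every estimator,

$$b_m(\boldsymbol\theta)=P_m(\boldsymbol\theta)-\theta_m(1-\theta_m)^N,\tag{2}$$

where $P_m$ is a real homogeneous polynomial of degree $N$ in the variables $\theta_l$, $l\ne m$. Every such choice of $P_1,\dots,P_M$ arises from an estimator. For $\boldsymbol\theta\in\bar\Omega$ and $0\le t\le1$,

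$$b_m\big((1-t)\boldsymbol\theta+t\mathbf e_m\big)=(1-t)^N\big(b_m(\boldsymbol\theta)-t\,w_m\big).\tag{3}$$

Hence the gradient $\mathbf g_m$ of $b_m$ at $\boldsymbol\theta$ satisfies

$$\mathbf g_m^T(\mathbf e_m-\boldsymbol\theta)=-Nb_m-w_m.\tag{4}$$

*Proof:* Take $P_m=\sum_{\mathbf x\in\mathcal A_m}\hat\theta_m(\mathbf x)\prod_n\theta_{x_n}$, whose coefficients can be chosen freely. The substitution in (3) multiplies both $P_m$ and $(1-\theta_m)^N$ by $(1-t)^N$, and it adds $t(1-\theta_m)$ to $\theta_m$. This gives (3). Differentiating at $t=0$ gives (4). ∎

## III. Existence of Missing-Mass Unbiased Estimators

Subsection III-A bounds the size of $\mathcal Z(\hat{\boldsymbol\theta})$, and Subsection III-B gives a matching construction. Both involve the following condition.

**C.1)** There are nonnegative integers $k_p$, indexed by the primes $p$ that divide $N+1$, such that $M=\sum_pk_p\,p$.

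### A. Size of the unbiasedness set

**Theorem 1.** The following hold for every estimator.

1. The set $\mathcal Z(\hat{\boldsymbol\theta})$ is contained in an algebraic set of dimension at most one.
2. If Condition C.1 fails, then $|\mathcal Z(\hat{\boldsymbol\theta})|\le(N+1)^{M-1}$.
3. Whether or not C.1 holds, at most $(N+1)^{M-1}$ pmfs satisfy $b_1=\dots=b_M=0$.

Moreover, for every $M\ge3$ and $N\ge1$, some real-valued estimator has $|\mathcal Z(\hat{\boldsymbol\theta})|\ge N^{M-1}$.

*Proof:* See Appendix A. ∎

Thus, no family of pmfs of dimension two or more admits an unbiased estimator, however small the family is. The last statement shows that the count in part 2 is asymptotically exact for fixed $M\ge3$.

### B. Unbiased estimation along a curve

Our construction uses a recursion that turns a linear relation among the probabilities into a bias with prescribed roots.

**Lemma 2.** Let $a_{m,l}$, $l\ne m$, and $\tau_0,\dots,\tau_N$ be real numbers. For $\mathbf x\in\mathcal A_m$, set $H_{m,0}=\tau_0$,

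$$H_{m,n}=\tau_nH_{m,n-1}+(1-\tau_n)\,a_{m,x_n}(1-H_{m,n-1}),\quad n=1,\dots,N,\tag{5}$$

and $\hat\theta_m=H_{m,N}$. At every $\boldsymbol\theta\in\Omega$ that satisfies

$$\theta_m=\sum_{l\ne m}a_{m,l}\theta_l,\tag{6}$$

the bias is $b_m(\boldsymbol\theta)=\prod_{n=0}^N(\tau_n-\theta_m)$.

*Proof:* Given $\mathcal A_m$, the samples are independent with probabilities $\theta_l/(1-\theta_m)$. So $a_{m,x_n}$ has conditional mean $\theta_m/(1-\theta_m)$ and is conditionally independent of $H_{m,n-1}$. Taking expectations in (5) gives

$$\mathrm E_{\boldsymbol\theta}[H_{m,n}-\theta_m\mid\mathcal A_m]=\frac{\tau_n-\theta_m}{1-\theta_m}\,\mathrm E_{\boldsymbol\theta}[H_{m,n-1}-\theta_m\mid\mathcal A_m].$$

Iterate this identity and multiply by $\nu_m$. ∎

Given a representation as in C.1, form a list $\zeta_1,\dots,\zeta_M$ that contains $k_p$ copies of the set of $p$th roots of unity for each $p$. Then $\zeta_m^{N+1}=1$ and $\sum_m\zeta_m=0$. For $0<\rho<1$, the pmfs

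$$\theta_m(\phi)=\frac1M\Big(1+\rho\,\mathrm{Re}\big(\zeta_me^{i\phi}\big)\Big),\qquad\phi\in\mathbb R,\tag{7}$$

form a segment in $\Omega$ if only the prime 2 is used, and an ellipse otherwise.

**Theorem 2.** Let $M\ge4$, and let Condition C.1 hold. For a suitable representation and $\rho$, some estimator satisfies

$$b_m(\boldsymbol\theta(\phi))=2\Big(\frac{-\rho}{2M}\Big)^{N+1}\cos\big((N+1)\phi\big)\quad\text{for all }m\text{ and }\phi.\tag{8}$$

It is therefore unbiased on the whole curve (7). The estimator can be taken feasible in each of the following cases:

1. $M$ has a representation in which no $k_p$ equals one. Such a representation exists whenever $M\ge2(N+1)$.
2. $N\ge N_0$, where $N_0$ is an absolute constant.

*Proof:* See Appendix B, and Appendix C for case 2. ∎

The two cases leave only pairs with $N<N_0$ and $M\le2N+1$. Together with Theorem 1, this gives the main result.

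**Corollary 1.** For $M\ge4$, an estimator that is unbiased at infinitely many pmfs exists if and only if Condition C.1 holds. The same equivalence holds for feasible estimators, except possibly for finitely many pairs $(M,N)$.

## IV. Sharp Lower Bounds

Subsection IV-A determines the cost of first-order unbiasedness. Subsection IV-B bounds the worst-case departure from unbiasedness.

### A. Attainable bound on the mmMSE

Fix $\boldsymbol\theta\in\Omega$. For $\mathbf g\in\mathbb R^M$, let $V_m(\mathbf g)$ be the variance of $g_x$ when $x$ is drawn from $\boldsymbol\theta$ conditioned on $x\ne m$.

**Lemma 3.** An estimator with biases $b_m$ and bias gradients $\mathbf g_m$ at $\boldsymbol\theta$ satisfies

$$R(\hat{\boldsymbol\theta},\boldsymbol\theta)\ge\sum_{m=1}^M\frac1{\nu_m}\Big(b_m^2+\frac{(1-\theta_m)^2}{N}V_m(\mathbf g_m)\Big).\tag{9}$$

Conversely, any values $(b_m,\mathbf g_m)$ that obey (4) are realized by a real-valued estimator that attains equality in (9).

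*Proof:* See Appendix D. ∎

Hence (9) is the largest bound for real-valued estimators that uses only the bias and its gradient at $\boldsymbol\theta$.

Let $\bar w=\sum_m\theta_mw_m$. This is the expected missing mass of $N+1$ samples.

**Theorem 3.** First-order unbiased estimators exist at every $\boldsymbol\theta\in\Omega$. Each of them has, for all $m$,

$$b_m=-\bar w/N,\qquad\mathbf g_m=-\mathbf w.\tag{10}$$

Their minimum mmMSE at $\boldsymbol\theta$ is

$$B^\star(\boldsymbol\theta)=\sum_{m=1}^M\frac1{\nu_m}\Big(\frac{\bar w^2}{N^2}+\frac{(1-\theta_m)^2}{N}V_m(\mathbf w)\Big).\tag{11}$$

*Proof:* Let $b$ and $\mathbf g$ be the common bias and gradient. Multiply (4) by $\theta_m$ and sum over $m$. Since $\sum_m\theta_m(\mathbf e_m-\boldsymbol\theta)=\mathbf 0$, we get $b=-\bar w/N$. Then (4) reads $g_m-\mathbf g^T\boldsymbol\theta=\bar w-w_m$, so $\mathbf g=-\mathbf w$ up to a multiple of $\mathbf 1$. Conversely, the values (10) obey (4), so Lemma 3 gives existence and (11). ∎

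By (10), the local unbiasedness of [1, Definition 3] can hold only where $\mathbf w$ is constant, that is, at the uniform pmf. The zero-bias hypothesis behind (1) is met by no estimator. The next result shows how far (1) is from the attainable benchmark (11).

**Corollary 2.** Fix $M\ge3$ and $\boldsymbol\theta\in\Omega$, ordered so that $\theta_1\le\dots\le\theta_M$. Then

$$\lim_{N\to\infty}\frac1N\log\frac{B^\star}{B^{\rm mm}}=\log\frac{1-\theta_2}{1-\theta_M},\qquad\lim_{N\to\infty}\frac1N\log B^\star=\log\frac{(1-\theta_1)^2}{1-\theta_M}.$$

*Proof:* See Appendix D. ∎

A feasible estimator has mmMSE at most 2. So if $(1-\theta_1)^2>1-\theta_M$, then for large $N$ no feasible estimator is first-order unbiased at $\boldsymbol\theta$.

### B. Bound on the worst-case bias

We measure the departure from Definition 1 by

$$\Delta(\hat{\boldsymbol\theta})=\sup_{\boldsymbol\theta\in\Omega}\max_{m,l}|b_m(\boldsymbol\theta)-b_l(\boldsymbol\theta)|.$$

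The CML estimator is the empirical pmf, for which $P_m=0$. For $M\ge3$, its value of $\Delta$ is

$$\Delta_N=\max_{0\le t\le1}t(1-t)^N=\frac{N^N}{(N+1)^{N+1}}\sim\frac1{eN}.$$

**Theorem 4.** Let $M\ge3$, $N\ge2$, and $K=\min\{M-1,\lfloor N/2\rfloor\}$. Every estimator satisfies

$$\Delta(\hat{\boldsymbol\theta})\ge(1-2^{-K})\Delta_N-2^{1-N}.$$

In particular, $\inf_{\hat{\boldsymbol\theta}}\Delta(\hat{\boldsymbol\theta})/\Delta_N\to1$ as $\min\{M,N\}\to\infty$.

*Proof:* See Appendix E. ∎

The theorem places no restriction on the variance or the range of the estimator.

## V. Examples

We now apply the results to the two families simulated in [1].

### A. Example 1: Uniform distribution

For $\boldsymbol\theta=\mathbf 1/M$ and $M\ge3$, formulas (11) and (1) give

$$B^\star=\frac M{N^2}\Big(1-\frac1M\Big)^{N+2},\qquad\frac{B^\star}{B^{\rm mm}}=\frac{M^2(M-2)}{N(M-1)}.$$

The value $B^\star$ is attained by assigning $\frac1M-\frac1N(1-\frac1M)$ to each unseen symbol. This rule is feasible when $N\ge M-1$.

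For $N=M$, the attainable bound is about $M$ times larger than (1). For $N\ge M^2$, it is smaller than (1). Thus (1) does not extend from zero-bias estimators to the locally unbiased estimators of [1, Definition 3].

### B. Example 2: Zipf distribution

Let $\theta_m\propto m^{-s}$ and $M\ge3$. Every estimator is unbiased for only finitely many exponents $s$. Indeed, by part 1 of Theorem 1, the pairs $(\theta_2/\theta_1,\theta_3/\theta_1)$ with $\boldsymbol\theta\in\mathcal Z(\hat{\boldsymbol\theta})$ are zeros of some nonzero real polynomial $f$. The function $f(2^{-s},3^{-s})$ is a nontrivial combination of exponentials with distinct bases $2^j3^k$. By Rolle's theorem, it has finitely many real zeros.

Now take $M=15$, $s=1$, and $N=100$. The rarest symbol alone gives $\bar w>0.0025$, and the most frequent symbol has $\nu_m<3\cdot10^{-16}$. A single term of (11) then shows that $B^\star>10^6$.

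## VI. Conclusion

We determined the limits of the missing-mass unbiasedness of [1]. Exact unbiasedness is confined to curves and finite sets, and for $M\ge4$ the prime divisors of $N+1$ decide whether a curve is possible. First-order unbiasedness costs exactly (11). In the worst case, the CML estimator is asymptotically as close to unbiased as any estimator.

Two questions remain open. We have not determined when Condition C.1 is sufficient for $M\le3$. We also do not know whether feasible estimators have any exceptional pairs in Corollary 1; the constant $N_0$ given by our proof is large.

## Appendix A: Proof of Theorem 1

We use three known results.

- *Lam–Leung theorem* [14]. There exist $M$ complex $n$th roots of unity, not necessarily distinct, with sum zero if and only if $M$ is a nonnegative integer combination of the primes dividing $n$.
- *Projective dimension theorem* [17, Theorem I.7.2]. An irreducible complex projective variety of dimension $d\ge1$ meets every hyperplane in a nonempty set of dimension at least $d-1$.
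- *Bézout's theorem* [18, Section 8.4]. If $M-1$ forms of degree $d$ have finitely many common zeros in $\mathbb P^{M-1}(\mathbb C)$, then they have at most $d^{M-1}$.

For $\mathbf y\in\mathbb C^M$, put $y_+=\sum_ly_l$ and

$$F_m(\mathbf y)=y_+P_m(\mathbf y)-y_m(y_+-y_m)^N.$$

This is a form of degree $N+1$, and by (2) it equals $b_m$ on $\Omega$. On the hyperplane $\mathcal H=\{y_+=0\}$ it equals $(-y_m)^{N+1}$, whatever the estimator. Distinct pmfs are distinct projective points, so $\mathcal Z(\hat{\boldsymbol\theta})$ embeds in

$$\mathcal X=\{\mathbf y\in\mathbb P^{M-1}(\mathbb C):F_m(\mathbf y)=F_M(\mathbf y),\ m=1,\dots,M-1\}.$$

A point of $\mathcal X\cap\mathcal H$ satisfies $y_1^{N+1}=\dots=y_M^{N+1}$, so none of its coordinates is zero. After scaling to $y_M=1$, its coordinates are $(N+1)$th roots of unity with sum zero. Hence $\mathcal X\cap\mathcal H$ is finite, and the dimension theorem gives $\dim\mathcal X\le1$. This proves part 1.

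If C.1 fails, then $\mathcal X\cap\mathcal H$ is empty by the Lam–Leung theorem. So $\mathcal X$ is finite, and Bézout's theorem gives part 2.

The forms $F_1,\dots,F_{M-1}$ have no common zero in $\mathcal H$, since such a zero would have all coordinates equal to zero. The same argument therefore gives part 3.

For the last statement, let $\sigma$ be a permutation of $\{1,\dots,M-1\}$ without fixed points. By Lemma 1, we may choose

$$P_M=0,\qquad P_m=\Lambda\prod_{j=1}^N(\theta_{\sigma(m)}-j\theta_M),\quad m<M.$$

In the coordinates $u_l=\theta_l/\theta_M>0$, the equations $(b_m-b_M)/(\Lambda\theta_M^N)=0$ become

$$\prod_{j=1}^N(u_{\sigma(m)}-j)+\Lambda^{-1}f_m(\mathbf u)=0,\qquad m<M,$$

where the $f_m$ are smooth and do not depend on $\Lambda$. At $\Lambda^{-1}=0$, each point of $\{1,\dots,N\}^{M-1}$ is a solution with nonsingular Jacobian. By the implicit function theorem, all $N^{M-1}$ solutions persist for large $\Lambda$. ∎

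## Appendix B: Proof of Theorem 2, Existence and Case 1

### A. Choice of the roots

Suppose that (6) holds along the curve (7), with coefficients that do not depend on $\phi$. Apply Lemma 2 with

$$\tau_n=\frac1M\Big(1-\rho\cos\frac{(2n+1)\pi}{2N+2}\Big),\qquad n=0,\dots,N.$$

The numbers $(M\tau_n-1)/\rho$ are the zeros of the Chebyshev polynomial $T_{N+1}$, whose leading coefficient is $2^N$. Therefore

$$b_m=\Big(\frac{-\rho}M\Big)^{N+1}2^{-N}\,T_{N+1}\big(\mathrm{Re}(\zeta_me^{i\phi})\big).$$

Since $T_{N+1}(\cos\alpha)=\cos((N+1)\alpha)$ and $\zeta_m^{N+1}=1$, this is (8). It remains to find the coefficients in (6).

### B. Representations with no $k_p$ equal to one

Call such a representation *repeated*. Every value in the list $(\zeta_m)$ then occurs at least twice. So there is a permutation $\sigma$ without fixed points such that $\zeta_{\sigma(m)}=\zeta_m$, and (6) holds with $a_{m,l}=\mathbb 1_{\{l=\sigma(m)\}}$.

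The resulting estimator is feasible. Since $0<\tau_n<1$, induction in (5) gives $0\le H_{m,n}\le1$. Summing over the symbols $m$ that are unseen in $\mathbf x$,

$$\sum_mH_{m,n}\le\tau_n\sum_mH_{m,n-1}+(1-\tau_n),$$

because at most one $m$ has $\sigma(m)=x_n$. As $\tau_0\le1/M$, the sum never exceeds one.

A repeated representation exists when $M\ge2(N+1)$. If $N+1$ is a power of a prime $p$, then $k_p=M/p\ge2$. Otherwise, let $p<p'$ be two prime divisors of $N+1$. Then $M\ge2pp'\ge(p+1)(p'+1)$, so

$$M-2p-2p'\ge(p-1)(p'-1).$$

By Sylvester's theorem, every integer that is at least $(p-1)(p'-1)$ is a nonnegative integer combination of $p$ and $p'$. This gives a representation with $k_p,k_{p'}\ge2$ and no other primes.

### C. Other representations

Since $M\ge4$, a representation that is not repeated uses an odd prime. Then $M\ge5$ and

$$Q:=\sum_{p\text{ odd}}k_p\,p\ge3.$$

View $\zeta_l$ as a unit vector $\mathbf u_l\in\mathbb R^2$. For $p\ge3$, each copy of the $p$th roots of unity contributes $(p/2)\mathbf I$ to $\sum_l\mathbf u_l\mathbf u_l^T$. Let $\boldsymbol\Sigma_m$ be the covariance matrix of $\mathbf u_l$ when $l$ is uniform over the symbols other than $m$. Since $\sum_l\mathbf u_l=\mathbf 0$,

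$$(M-1)\boldsymbol\Sigma_m=\sum_{l=1}^M\mathbf u_l\mathbf u_l^T-\frac M{M-1}\mathbf u_m\mathbf u_m^T\succeq\Big(\frac Q2-\frac54\Big)\mathbf I\succeq\frac Q{12}\mathbf I.\tag{12}$$

Hence the points $\mathbf u_l$, $l\ne m$, affinely span the plane. We can therefore write $\mathbf u_m=\sum_{l\ne m}a_{m,l}\mathbf u_l$ with $\sum_{l\ne m}a_{m,l}=1$. These coefficients satisfy (6) along (7). ∎

## Appendix C: Proof of Theorem 2, Case 2

We reduce (8) for small $\rho$ to a moment problem, solve that problem by a nearly constant function, and then enforce the sum constraint.

By Appendix B, we may assume that no repeated representation exists. Then $5\le M\le2N+1$. We can also choose a representation with $Q\ge M/4$. If $N+1$ is odd, then $Q=M$. If $N+1$ is even, then $M$ is odd, so $M=p+2k$ for some odd prime $p$ dividing $N+1$ and some $k\ge0$. Moreover, $M\le3p+2\le4p$, since otherwise $M=3p+2k'$ with $k'\ge2$ would be repeated.

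### A. Reduction to a moment problem

Fix $m$, and let $\mathrm E_0$ denote expectation for $\mathbf x$ uniform on $\mathcal A_m$. Put

$$\mu=\frac1{M-1},\qquad\omega_n=\bar\zeta_m\zeta_{x_n},\qquad\xi_n=\omega_n+\mu.$$

The $\xi_n$ are independent and identically distributed, with mean zero and $|\xi_n|\le2$. Let $S_k$ be their $k$th elementary symmetric polynomial, with $S_0=1$.

Write $\hat\theta_m=h/M$ and $z=\frac\rho2\zeta_me^{i\phi}$. By (2), after multiplication by $M^{N+1}/(M-1)^N$, equation (8) becomes

$$\mathrm E_0\Big[h\prod_{n=1}^N(1+\omega_nz+\bar\omega_n\bar z)\Big]=(1+z+\bar z)(1-\mu z-\mu\bar z)^N-(-\mu)^N\big(z^{N+1}+\bar z^{N+1}\big)\tag{13}$$

for $|z|=\rho/2$. Expand both sides and replace each factor $z\bar z$ by $\rho^2/4$. The powers $z^{N+1}$ and $\bar z^{N+1}$ cancel on the right. So each side takes the form $c_0+2\,\mathrm{Re}\sum_{k=1}^Nc_kz^k$ with $(c_0,\dots,c_N)\in\mathbb R\times\mathbb C^N$. Equating these coefficients gives a real linear system $\mathbf L_\rho h=\mathbf t_\rho$ of $2N+1$ equations, whose entries are polynomials in $\rho$.

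At $\rho=0$, this system is the polynomial identity obtained by formally setting $\bar z=0$ in (13). Use $1+\omega_nz=(1-\mu z)+\xi_nz$ on the left and a geometric sum on the right. The identity becomes

$$\sum_{k=0}^N\mathrm E_0[hS_k]\,z^k(1-\mu z)^{N-k}=(1-\mu z)^N+\sum_{k=1}^N(-\mu)^{k-1}z^k(1-\mu z)^{N-k}.$$

The polynomials $z^k(1-\mu z)^{N-k}$ form a triangular basis. So the system at $\rho=0$ is equivalent to

$$\mathrm E_0[h]=1,\qquad\mathrm E_0[hS_k]=(-\mu)^{k-1},\quad k=1,\dots,N.\tag{14}$$

### B. Dual variables

Identify $\mathbb C$ with $\mathbb R^2$, and let $\boldsymbol\Sigma$ be the covariance matrix of $\xi_n$. It is a rotation of $\boldsymbol\Sigma_m$. By (12) and $Q\ge\max\{3,M/4\}$,

$$\|\boldsymbol\Sigma^{-1}\|\le\min\{4(M-1),\,48\}.$$

Let $\eta_n$ be the complex conjugate of $\frac12\boldsymbol\Sigma^{-1}\xi_n$. Then

$$\mathrm E_0[\eta_n]=0,\qquad\mathrm E_0[\eta_n\xi_n]=1,\qquad\mathrm E_0[\bar\eta_n\xi_n]=0,\qquad|\eta_n|\le48.\tag{15}$$

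We need a second bound on $\eta_n$. Let $\mathbf v$ be the value of $\xi_n$ when $x_n=l$, and let $\gamma=\mathbf v^T\boldsymbol\Sigma^{-1}\mathbf v$. The variable $\mathbf v^T\boldsymbol\Sigma^{-1}\xi_n$ has mean zero and variance $\gamma$, and its covariance with $\mathbb 1_{\{x_n=l\}}$ is $\mu\gamma$. The Cauchy–Schwarz inequality gives $\mu^2\gamma^2\le\gamma\mu(1-\mu)$, so $\gamma\le M-2$. Hence

$$|\eta_n|^2\le\tfrac14\|\boldsymbol\Sigma^{-1}\|(M-2)\le(M-1)(M-2).$$

Using this bound for $M\le49$ and (15) for $M\ge50$, we obtain

$$\mu|\eta_n|\le0.99.\tag{16}$$

By (15) and independence, the products $Y_j=\eta_1\cdots\eta_j$ satisfy

$$\mathrm E_0[Y_jS_k]=\mathbb 1_{\{j=k\}},\qquad\mathrm E_0[\bar Y_jS_k]=0,\qquad1\le j\le N,\ \ 0\le k\le N.\tag{17}$$

For $\mathbf d\in\mathbb R\times\mathbb C^N$, the real function

$$\Psi(\mathbf d)=d_0+2\,\mathrm{Re}\sum_{j=1}^Nd_jY_j$$

therefore satisfies $\mathrm E_0[\Psi(\mathbf d)S_k]=d_k$ for all $k$. In particular, $\mathbf L_0$ is onto.

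### C. A nearly constant solution

Let $\kappa=1/(48\sqrt N)$, and define the Riesz product

$$W_\psi=\prod_{n=1}^N\Big(1+2i\kappa\,\mathrm{Re}\big(e^{i\psi}\eta_n\big)\Big).$$

We have $|W_\psi|\le(1+4/N)^{N/2}\le e^2$. By (15),

$$\mathrm E_0[W_\psi S_k]=\binom Nk(i\kappa e^{i\psi})^k,\qquad\mathrm E_0[\bar W_\psi S_k]=\binom Nk(-i\kappa e^{i\psi})^k.$$

It follows that the functions

$$Y_j'=\frac1{\binom Nj(i\kappa)^j}\cdot\frac1{2\pi}\int_0^{2\pi}e^{-ij\psi}W_\psi\,d\psi$$

also satisfy (17). Let $Y_j''$ be whichever of $Y_j$ and $Y_j'$ has the smaller maximum modulus, and set

$$h=1+2\,\mathrm{Re}\sum_{j=1}^N(-\mu)^{j-1}Y_j''.$$

Then $h$ solves (14). By (15) and (16),

$$|h-1|\le\varepsilon_N:=2\sum_{j=1}^N\min\Big\{48\,(0.99)^{j-1},\ e^2(48\sqrt N)^j\Big/\binom Nj\Big\}.$$

For fixed $j$, the second entry of the minimum tends to zero as $N\to\infty$, and the first entry is summable over $j$. So $\varepsilon_N\to0$ by dominated convergence. Note that $\varepsilon_N$ does not depend on $M$ or $m$.

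### D. The sum constraint

Let $\delta=1/1600$. Choose $N_0$ such that, for all $N\ge N_0$,

$$\varepsilon_N\le\frac\delta2,\qquad4\cdot2^{-N}\le\min\Big\{\frac\delta2,\frac1{2N+1}\Big\}.$$

Let $\mathcal E$ be the set of observations with at most $\delta M$ distinct symbols. A union bound over sets of symbols, with $M\le2N+1$, gives

$$\mathrm E_0[\mathbb 1_{\mathcal E}]\le2^M(2\delta)^N\le2(8\delta)^N.$$

Put $d_k=\mathrm E_0[(h-1)\mathbb 1_{\mathcal E}S_k]$, and define

$$h_m=1+(h-1)\mathbb 1_{\mathcal E^c}+\Psi(\mathbf d).$$

This function also solves (14). Since $|h-1|\le1$, $|S_k|\le\binom Nk2^k$, and $|Y_k|\le48^k$,

$$|\Psi(\mathbf d)|\le4(8\delta)^N97^N\le4\cdot2^{-N}.$$

Thus $|h_m-1|\le\delta$ everywhere on $\mathcal A_m$, and $|h_m-1|\le1/M$ on $\mathcal A_m\cap\mathcal E$.

Carry out this construction for every $m$. All the values $h_m(\mathbf x)$ are positive. Their sum over the unseen symbols is at most $(1-\delta)M(1+\delta)<M$ if $\mathbf x\notin\mathcal E$, and at most $(M-1)(1+1/M)<M$ if $\mathbf x\in\mathcal E$.

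Finally, since $\mathbf L_0$ is onto, the function

$$h_m^\rho=h_m+\mathbf L_\rho^T(\mathbf L_\rho\mathbf L_\rho^T)^{-1}(\mathbf t_\rho-\mathbf L_\rho h_m)$$

is well defined for small $\rho$. It solves $\mathbf L_\rho h_m^\rho=\mathbf t_\rho$ and tends to $h_m$ as $\rho\to0$. The finitely many strict inequalities above therefore persist for small $\rho>0$. For such $\rho$, the estimator $\hat\theta_m=h_m^\rho/M$ is feasible and satisfies (8). ∎

## Appendix D: Proofs of Lemma 3 and Corollary 2

### A. Lemma 3

Fix $m$. Let $\mathbf v$ satisfy $v_m=0$ and $\mathbf 1^T\mathbf v=0$. Since $\theta_m$ is constant in this direction, differentiating (2) gives

$$\mathbf g_m^T\mathbf v=\nu_m\,\mathrm E_{\boldsymbol\theta}\Big[\hat\theta_m\sum_{n=1}^N\frac{v_{x_n}}{\theta_{x_n}}\,\Big|\,\mathcal A_m\Big].\tag{18}$$

Subtract a constant from the entries of $\mathbf g_m$ to obtain $\tilde{\mathbf g}$ with $\sum_{l\ne m}\theta_l\tilde g_l=0$. Given $\mathcal A_m$, the statistic $T=\sum_n\tilde g_{x_n}$ has mean zero and variance $NV_m(\mathbf g_m)$. Taking $v_l=\theta_l\tilde g_l$ for $l\ne m$ in (18) yields

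$$\mathrm{Cov}(\hat\theta_m,T\mid\mathcal A_m)=\frac{(1-\theta_m)V_m(\mathbf g_m)}{\nu_m}.$$

By the Cauchy–Schwarz inequality,

$$\mathrm{Var}(\hat\theta_m\mid\mathcal A_m)\ge\frac{(1-\theta_m)^2V_m(\mathbf g_m)}{N\nu_m^2}.\tag{19}$$

The $m$th term of the mmMSE equals $\nu_m\mathrm{Var}(\hat\theta_m\mid\mathcal A_m)+b_m^2/\nu_m$. This proves (9).

For the converse, regard $\boldsymbol\theta$ and the prescribed values as constants, and set

$$\hat\theta_m=\theta_m+\frac1{\nu_m}\Big(b_m+\frac{1-\theta_m}N\,T\Big).$$

At $\boldsymbol\theta$, this estimator has bias $b_m$ and attains equality in (19). The right-hand side of (18) equals $\sum_{l\ne m}\tilde g_lv_l$, so the bias has the prescribed derivative in every direction $\mathbf v$ as above. By (4), it also has the prescribed derivative in the direction $\mathbf e_m-\boldsymbol\theta$. Together these directions span $\mathbf 1^\perp$. ∎

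### B. Corollary 2

Here $c$ and $C$ denote positive constants that depend only on $\boldsymbol\theta$. We have $c\nu_1\le\bar w\le\nu_1$ and $V_m(\mathbf w)\le\nu_1^2$. So (11) gives

$$\frac{c\,\nu_1^2}{N^2\nu_M}\le B^\star\le\frac{C\nu_1^2}{N\nu_M}.\tag{20}$$

For $\mathbf v\in\mathbf 1^\perp$, we can write $\mathbf v^T\mathbf D\mathbf v=\sum_l\nu_lI_l(\mathbf v)$, where

$$I_l(\mathbf v)=\frac1{1-\theta_l}\sum_{m\ne l}\frac{v_m^2}{\theta_m}-\frac{v_l^2}{(1-\theta_l)^2}.$$

By the Cauchy–Schwarz inequality, $I_l(\mathbf v)\ge0$, with equality exactly when $\mathbf v$ is a multiple of $\mathbf e_l-\boldsymbol\theta$. For $M\ge3$, the vectors $\mathbf e_1-\boldsymbol\theta$ and $\mathbf e_2-\boldsymbol\theta$ are linearly independent. Hence $I_1+I_2$ is positive definite on $\mathbf 1^\perp$, and $\mathbf v^T\mathbf D\mathbf v\ge c\nu_2\|\mathbf v\|^2$.

The $m$th diagonal entry in (1) is the maximum of $v_m^2/\mathbf v^T\mathbf D\mathbf v$ over nonzero $\mathbf v\in\mathbf 1^\perp$. It is therefore at most $C/\nu_2$. For $m=1$, the choice $\mathbf v=\mathbf e_1-\boldsymbol\theta$ shows that it is at least $c/\nu_2$. Thus

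$$\frac{c\,\nu_1^2}{N\nu_2}\le B^{\rm mm}\le\frac{C\nu_1^2}{N\nu_2}.$$

Combining this with (20) gives both limits. ∎

## Appendix E: Proof of Theorem 4

Write $\Delta=\Delta(\hat{\boldsymbol\theta})$. We may assume that $\Delta\le\Delta_N$. By continuity, $|b_m-b_l|\le\Delta$ on all of $\bar\Omega$.

We first show that if $\boldsymbol\theta\in\bar\Omega$ has $k$ nonzero entries, then

$$b_m(\boldsymbol\theta)\ge-2k\Delta_N\quad\text{for all }m.\tag{21}$$

For $k=1$, we have $\boldsymbol\theta=\mathbf e_l$ and $b_l(\mathbf e_l)=0$, so (21) holds. For $k\ge2$, write $\boldsymbol\theta=(1-u)\boldsymbol\theta'+u\mathbf e_l$, where $\theta'_l=0$ and $\boldsymbol\theta'$ has $k-1$ nonzero entries. By (3) and induction,

$$b_l(\boldsymbol\theta)=(1-u)^N\big(b_l(\boldsymbol\theta')-u\big)\ge-(2k-1)\Delta_N.$$

Every other bias is within $\Delta$ of this one, which proves (21).

Now let $t=1/(N+1)$ and $r=(1-t)^N\le1/2$, so that $tr=\Delta_N$. Introduce the symbols one at a time:

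$$\boldsymbol\theta^{(0)}=\mathbf e_1,\qquad\boldsymbol\theta^{(k)}=(1-t)\boldsymbol\theta^{(k-1)}+t\,\mathbf e_{k+1},\quad k=1,\dots,K.$$

Let $\beta_k=b_{k+1}(\boldsymbol\theta^{(k)})$ be the bias of the newest symbol. Then $\beta_0=0$, and (3) gives

$$\beta_k=r\big(b_{k+1}(\boldsymbol\theta^{(k-1)})-t\big)\le r(\beta_{k-1}+\Delta-t).$$

Hence $\beta_K\le-(t-\Delta)G$, where $G=r+r^2+\dots+r^K$.

On the other hand, $\boldsymbol\theta^{(K)}=u\boldsymbol\theta'+(1-u)\mathbf e_1$, where $u=1-(1-t)^K\le Kt\le1/2$, $\theta'_1=0$, and $\boldsymbol\theta'$ has $K$ nonzero entries. By (3), (21), and $2K\Delta_N\le1$,

$$b_1(\boldsymbol\theta^{(K)})=u^N\big(b_1(\boldsymbol\theta')-(1-u)\big)\ge-2^{1-N}.$$

Comparing symbols $1$ and $K+1$ at $\boldsymbol\theta^{(K)}$ gives $\Delta\ge(t-\Delta)G-2^{1-N}$. Therefore

$$\Delta\ge\frac{tG}{1+G}-2^{1-N}=\Delta_N\,\frac{1-r^K}{1-r^{K+1}}-2^{1-N}\ge(1-2^{-K})\Delta_N-2^{1-N}.\qquad∎$$
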